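# The Hessian error margin of decentralized SQP with truncated ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level decentralized SQP runs a limited number of ADMM iterations on each quadratic subproblem. Its convergence theorems use exact Hessians, whereas implementations use regularized or Gauss–Newton Hessians. We ask how large a relative Hessian error the method tolerates with $l$ inner iterations and $n$ variables, uniformly over problems and penalty parameters. For one or two inner iterations the margin equals one, as for exactly solved subproblems. From three inner iterations on it drops below one, and its reciprocal equals $\frac1\pi\ln\min\{n,\sqrt l\}+O(1)$. Additional inner iterations therefore reduce the guaranteed robustness, but only logarithmically. A margin of order $1/\ln l$ persists without strict complementarity and under any rule that stops ADMM after at most $l$ iterations.

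## I. Introduction

Networked control and power systems give rise to non-convex Nonlinear Programs (NLPs) that should be solved without a coordinator. The decentralized Sequential Quadratic Programming method (d-SQP) of Stomberg, Engelmann, and Faulwasser [1] addresses such problems. It applies a few warm-started iterations of the Alternating Direction Method of Multipliers (ADMM) to each Quadratic Program (QP) of an SQP scheme. Implementations make a second approximation by replacing the Hessian of the Lagrangian. It is regularized in [1], and [3] combines a Gauss–Newton Hessian with one to ten inner iterations.

Existing analyses fall into three groups:

a) *The Hessian is approximate and the QPs are solved exactly.* Then SQP converges locally if the relative error $\kappa$ of the reduced Hessian is below one [4].

b) *The Hessian is exact and ADMM is truncated.* Then d-SQP converges locally under an inexact Newton stopping criterion [1], or if the number of inner iterations exceeds a problem-dependent bound [2].

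c) *Both approximations are present, but the problem is convex and the algorithm differs.* Majorized ADMM [5] updates its quadratic model after every iteration. The nested primal-dual method of Chen and Loris [6] admits any fixed number of inner iterations, but passes their average to the outer level, whereas d-SQP passes the last iterate.

This paper studies how the two approximations interact in the unmodified d-SQP method. One might expect the tolerable Hessian error to grow towards one as the number $l$ of inner iterations grows. We make two contributions.

First, we prove local convergence whenever $\kappa<1/(12(1+\ln l))$ and each SQP step uses between one and $l$ inner iterations. This holds for every network, every penalty parameter, and every stopping rule. It needs neither strict complementarity nor the decoupled inequality constraints assumed in [1].

Second, we show that the logarithm is unavoidable, and we determine its coefficient for constant $l$ under strict complementarity. The largest error $\kappa^\star(l,n)$ tolerated on all problems with at most $n\ge 6$ variables satisfies

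$$
\kappa^\star(l,n)=1\iff l\le2,\qquad \frac1{\kappa^\star(l,n)}=\frac1\pi\ln\min\{n,\sqrt l\}+O(1).
$$

The reason is that truncation replaces the solution operator of the QP by a Lagrange interpolant at $l$ points of the unit circle.

The proofs borrow several ideas. We view the algorithm as a feedback loop [7] and use multipliers of Zames–Falb type [8]. Lemma 3 is a one-dimensional version of the logarithmic estimates of domain decomposition [9]. It is known that sampling can destroy passivity [10] and that interpolation on the unit circle can diverge [11]. Our lower bound reproduces the latter effect with the transfer functions that ADMM can generate.

Section II states the algorithm and defines the margin. Section III proves the results, and Section IV evaluates a small example.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\mathrm i$ is the imaginary unit. The columns of $\nabla g$ are the gradients of the components of $g$. The constant $C$ may change from line to line. In Lemmas 5, 6, and 8 ii) and in Theorem 2, $C$ and the constants in $O(\cdot)$ are absolute.

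## II. Problem statement and preliminaries

We study the partially separable NLP

$$
\begin{aligned}
\min_{x_1,\dots,x_S}\ &\sum_{i=1}^S f_i(x_i)\\
\text{subject to}\quad &g_i(x_i)=0\ |\ \nu_i,\quad h_i(x_i)\le0\ |\ \mu_i,\quad i=1,\dots,S,\\
&\textstyle\sum_{i=1}^S E_ix_i=c\ |\ \lambda,
\end{aligned}\tag{1}
$$

with twice continuously differentiable functions and multipliers $\nu_i,\mu_i,\lambda$. We write $x\in\mathbb R^n$, $g,h,\nu,\mu$ for the stacked quantities and $f\doteq\sum_if_i$. The matrix $E\doteq[E_1\ \cdots\ E_S]$ has full row rank. Let

$$M\doteq I-E^\top(EE^\top)^{-1}E,\qquad \gamma\doteq E^\top\lambda,\qquad p\doteq(x,\nu,\mu,\gamma).$$

### A. Decentralized SQP

A *Hessian approximation* is a continuous map $p\mapsto B(p)$ into the symmetric matrices that are block diagonal with respect to the subsystems.

**Algorithm 1 (d-SQP).** Choose $\rho>0$ and $p^0$ with $Ex^0=c$ and $M\gamma^0=0$. For $k=0,1,\dots$:

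1. Set $B^k=B(p^k)$ and $(z,\gamma)=(x^k,\gamma^k)$.
2. Repeat $l_k\ge1$ times: compute the primal-dual solution $(u,\nu,\mu)$ of
$$
\begin{aligned}
\min_u\ &\tfrac12(u-x^k)^\top B^k(u-x^k)+(\nabla f(x^k)+\gamma)^\top u+\tfrac\rho2\|u-z\|^2\\
\text{s.t.}\ &g(x^k)+\nabla g(x^k)^\top(u-x^k)=0,\\
&h(x^k)+\nabla h(x^k)^\top(u-x^k)\le0,
\end{aligned}\tag{2}
$$
then set $z\leftarrow x^k+M(u-x^k)$ and $\gamma\leftarrow\gamma+\rho(u-z)$.
3. Set $p^{k+1}=(z,\nu,\mu,\gamma)$.

QP (2) separates over the subsystems. For consensus-type coupling, the update of $z$ is an average among neighbors. We call $(l_k)$ the *schedule*. In [1] it results from a stopping criterion, and in [2], [3] it is constant.

**Assumption 1 (KKT point).** The point $p^\star$ satisfies the Karush–Kuhn–Tucker (KKT) conditions of (1), and:

i) the gradients of $g$ and of the active components of $h$ at $x^\star$, together with the rows of $E$, are linearly independent (LICQ);

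ii) $B^\star\doteq B(p^\star)$ is positive definite on $\mathcal T\doteq\ker\nabla g(x^\star)^\top$. $\square$

*Strict complementarity* means that every active inequality has a positive multiplier. We assume it only where stated.

### B. Hessian error and margin

Let $H^\star$ be the Hessian of the Lagrangian of (1) at $p^\star$, and let $D\doteq B^\star-H^\star$.

**Definition 1 (Hessian error).** Let the columns of $Z$ form a basis of $\mathcal T$ with $Z^\top B^\star Z=I$. The *Hessian error* is

$$\kappa\doteq\|\Delta\|,\qquad\Delta\doteq Z^\top DMZ.\qquad\square$$

This number depends neither on the choice of $Z$ nor on $\rho$. On $\mathcal T\cap\ker E$ we have

$$(1-\kappa)B^\star\preceq H^\star\preceq(1+\kappa)B^\star.\tag{3}$$

Thus $\kappa<1$ gives the classical convergence condition for exactly solved QPs [4]. If the error involves only uncoupled variables, then $DM=D$, and $\kappa$ is the smallest number for which (3) holds on $\mathcal T$. The factor $M$ appears because d-SQP linearizes at the averaged iterate. Example 1 in the appendix shows that no positive margin exists without it.

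**Definition 2 (Margin).** Algorithm 1 is *locally convergent* at $p^\star$ if there are $C$ and $\vartheta<1$ such that $\|p^k-p^\star\|\le C\vartheta^k\|p^0-p^\star\|$ for all $k$ and all initializations near $p^\star$.

The *margin* $\kappa^\star(l,n)$ is the supremum of all $\bar\kappa$ with the following property. For every NLP (1) with at most $n$ variables, every Hessian approximation, and every $\rho>0$, Algorithm 1 with $l_k\equiv l$ is locally convergent at each $p^\star$ that satisfies Assumption 1, strict complementarity, and $\kappa<\bar\kappa$. $\square$

## III. Decentralized SQP with approximate Hessians

We first reduce the outer iteration to a feedback loop and bound the gain of its inner part. We then construct problems that attain the bound. Assumption 1 holds throughout.

### A. Outer convergence

Shift the origin so that $x^\star=0$, and let $\gamma$ denote the deviation from $\gamma^\star$. Number the inner iterations consecutively by $m$, and set $m_0\doteq0$ and $m_{k+1}\doteq m_k+l_k$. Let $\mathcal K$ be the cone of all $u\in\mathcal T$ such that $[\nabla h(x^\star)^\top u]_j\le0$ for all active $j$, with equality if $[\mu^\star]_j>0$.

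The *inner model* has input $v^m$ and output $y^m$:

$$
\begin{aligned}
y^m&=\operatorname*{argmin}_{y:\ Zy\in\mathcal K}\ \tfrac12\|y\|^2-y^\top v^m+(Zy)^\top\gamma^{m-1}+\tfrac\rho2\|Zy-z^{m-1}\|^2,\\
z^m&=MZy^m,\qquad \gamma^m=\gamma^{m-1}+\rho(I-M)Zy^m.
\end{aligned}\tag{4}
$$

Since $z^m\in\ker E$ and $\gamma^m\in\operatorname{range}E^\top$ are orthogonal, its state is $w^m\doteq z^m+\gamma^m/\rho$. The SQP steps close the loop through

$$v^m=Z^\top Dz^{m_k}\qquad\text{for } m_k<m\le m_{k+1}.\tag{5}$$

For $k\ge1$, the right-hand side equals $\Delta y^{m_k}$.

**Lemma 1 (Reduction to the model).** Let $\mathcal L$ consist either of the schedule $l_k\equiv l$ or of all schedules with $l_k\le l$. Suppose that there is $C$ such that all trajectories of (4)–(5) with schedules in $\mathcal L$ satisfy

$$\textstyle\sum_{m\ge1}\|y^m\|^2\le C\|w^0\|^2.\tag{6}$$

Then Algorithm 1 is locally convergent, uniformly over $\mathcal L$. $\square$

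*Proof.* Part (a) identifies (4)–(5) as the first-order part of Algorithm 1. Part (b) shows that the model contracts, and part (c) transfers the contraction.

(a) For $x^k=z=\gamma=0$ and any $B^k$ near $B^\star$, QP (2) has the solution $(0,\nu^\star,\mu^\star)$. It satisfies LICQ and the strong second-order sufficient condition. Under these conditions, the KKT point is locally a Lipschitz function of the QP data [12]. Nearby QPs are strictly convex on their feasible sets, so this KKT point is their only solution. Hence

$$(u,\nu-\nu^\star,\mu-\mu^\star)=O(\delta),\qquad\delta\doteq\|x^k\|+\|z\|+\|\gamma\|.$$

Now expand the KKT conditions of (2) for $p^k\to p^\star$ and $\delta\to0$. Up to perturbations $o(\delta)$ of the linear term and the right-hand sides, they are the KKT conditions of the QP with constraints linearized at $x^\star$, Hessian $B^\star+\rho I$, and linear term

$$\nabla f(x^\star)+\gamma^\star+\gamma-Dx^k-\rho z.$$

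By Lipschitz dependence, removing the perturbations changes $u$ by $o(\delta)$. For small $\delta$, inactive constraints of this QP stay inactive and positive multipliers stay positive. Its solution is therefore the vector $Zy^m$ given by (4)–(5).

(b) By optimality in (4), the vector

$$\gamma^{m-1}+B^\star Zy^m-Dz^{m_k}+\rho(Zy^m-z^{m-1})$$

lies in the span of the active gradients of $g$ and $h$. By LICQ, this span meets $\operatorname{range}E^\top$ only in zero. Thus

$$\|\gamma^{m-1}\|\le C(\|y^m\|+\|z^{m_k}\|+\|z^{m-1}\|),$$

and (6) gives $\sum_{k\ge0}\|w^{m_k}\|^2\le C\|w^0\|^2$.

Since $\mathcal L$ is invariant under shifts, also $\|w^{m_k}\|^2\le C\|w^{m_j}\|^2$ for $j\le k$. Summing over $j$ yields $(k+1)\|w^{m_k}\|^2\le C^2\|w^0\|^2$. Hence there is $k_0$ with $\|w^{m_{k_0}}\|\le\|w^0\|/4$ for all schedules in $\mathcal L$.

(c) The model steps are Lipschitz, and $k_0$ outer iterations contain at most $k_0l$ of them. By (a), the state of Algorithm 1 after $k_0$ outer iterations differs from $w^{m_{k_0}}$ by $o(\|w^0\|)$ as $p^0\to p^\star$. For $p^0$ near $p^\star$, its norm is thus at most $\|w^0\|/2$. Moreover, $\|p^k-p^\star\|\le C\|w^0\|$ for $1\le k\le k_0$. Repeating the argument proves the claim. $\blacksquare$

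### B. Gain of the inner iterations

The next lemma is the usual ADMM contraction inequality with an input added.

**Lemma 2 (Dissipation).** The differences $\delta v,\delta y,\delta w$ between any two trajectories of (4) satisfy

$$\|\delta y^m\|^2+\rho\|\delta w^m\|^2\le\|\delta v^m\|^2+\rho\|\delta w^{m-1}\|^2.\qquad\square$$

*Proof.* The updates in (4) give

$$Zy^m=z^m+\frac{\gamma^m-\gamma^{m-1}}\rho,\qquad\gamma^{m-1}+\rho(Zy^m-z^{m-1})=\gamma^m+\rho(z^m-z^{m-1}).$$

Add the variational inequalities of the two minimizations and use the orthogonality of $z$ and $\gamma$. This yields

$$(\delta v^m-\delta y^m)^\top\delta y^m\ge\rho\,(\delta w^m)^\top(\delta w^m-\delta w^{m-1}).$$

Applying $2a^\top b\le\|a\|^2+\|b\|^2$ on both sides completes the proof. $\blacksquare$

The feedback (5) samples the output and holds it. For sequences with $y^m=0$ for $m\le0$, define $(\Pi y)^m\doteq y^{m_k}$ for $m_k<m\le m_{k+1}$, and $(\Pi y)^m\doteq0$ for $m\le0$. The $\ell^2$ norm of $\Pi$ can be as large as $\sqrt l$, so we use a different norm. For a horizon $T\in\{m_1,m_2,\dots\}$, let

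$$\|y\|_T^2\doteq\frac1l\sum_{m\le T}\|y^m\|^2+\sum_{m<m'\le T}\frac{\|y^m-y^{m'}\|^2}{(m'-m)^2}.\tag{7}$$

**Lemma 3 (Sample and hold).** If $l_k\le l$ for all $k$, then $\|\Pi y\|_T\le12(1+\ln l)\|y\|_T$. $\square$

*Proof.* Let $\Lambda\doteq1+\ln l$ and $e\doteq y-\Pi y$. Let $\mathcal E_k$ be the part of the double sum in (7) with $m_k\le m<m'\le m_{k+1}$. Then $\sum_k\mathcal E_k\le\|y\|_T^2$. We bound $e$ pointwise in (a) and in norm in (b).

(a) Fix $m_k<m\le m_{k+1}$. Choose nested integer intervals

$$\{m_k\}=\mathcal J_0\subset\dots\subset\mathcal J_{j_0}=\{m_k,\dots,m\}$$

with $|\mathcal J_{j+1}|\le2|\mathcal J_j|$ and $j_0\le\lceil\log_2(l+1)\rceil\le3\Lambda/2$. Let $\bar y_j$ be the mean of $y$ over $\mathcal J_j$. Then

$$\bar y_{j+1}-\bar y_j=\frac1{|\mathcal J_j||\mathcal J_{j+1}|}\sum_{a\in\mathcal J_j}\ \sum_{b\in\mathcal J_{j+1}\setminus\mathcal J_j}(y^b-y^a).$$

By Jensen's inequality and $|b-a|\le|\mathcal J_{j+1}|$, the squared norm of this difference is at most $2\sum_{a,b}\|y^b-y^a\|^2/(b-a)^2$. Different $j$ involve different pairs, so the Cauchy–Schwarz inequality gives $\|\bar y_{j_0}-y^{m_k}\|^2\le3\Lambda\mathcal E_k$. Starting the intervals at $m$ gives the same bound for $\|\bar y_{j_0}-y^m\|^2$. Hence $\|e^m\|^2\le12\Lambda\mathcal E_k$.

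(b) The first sum in $\|e\|_T^2$ is at most $12\Lambda\sum_k\mathcal E_k$. Pairs within one block $(m_k,m_{k+1}]$ contribute at most $\sum_k\mathcal E_k$. For all other pairs, use $\|e^m-e^{m'}\|^2\le2\|e^m\|^2+2\|e^{m'}\|^2$ together with

$$\sum_{m\in\text{block}}\ \sum_{m'\notin\text{block}}\frac1{(m-m')^2}\le2\sum_{j\ge1}\frac{\min\{j,l\}}{j^2}\le4\Lambda.$$

These pairs contribute at most $96\Lambda^2\sum_k\mathcal E_k$. Thus $\|e\|_T\le\sqrt{109}\,\Lambda\|y\|_T$, and the triangle inequality gives the claim. $\blacksquare$

For the rest of this subsection, let $l_k\equiv l$ and let strict complementarity hold. Then $\mathcal K$ is a subspace. We replace $Z$ by a basis of $\mathcal K$ with $Z^\top B^\star Z=I$, which does not increase $\|\Delta\|$. The optimality condition in (4) becomes

$$y^m+Z^\top\big(\gamma^m+\rho(z^m-z^{m-1})\big)=v^m.$$

For $w^0=0$, the generating functions therefore satisfy $\sum y^mt^m=G(t)\sum v^mt^m$, where

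$$G(t)\doteq(I+Y)^{-1},\qquad Y\doteq\sigma P+Q/\sigma,\qquad\sigma\doteq1-t,$$

with $P\doteq\rho Z^\top MZ\succeq0$ and $Q\doteq\rho Z^\top(I-M)Z\succeq0$.

For $\operatorname{Re}\sigma>0$, the Hermitian part of $Y$ is positive semidefinite. Hence $W\doteq2G-I=(I-Y)(I+Y)^{-1}$ is a contraction. As $W$ is rational, the bound extends to the boundary:

$$\|W(t)\|\le1\qquad\text{for }\operatorname{Re}t\le1.\tag{8}$$

In particular, $G(t)=\sum_{m\ge0}G_mt^m$ is analytic on the closed unit disc.

For $\xi=e^{\mathrm i\theta}$ with $\theta\in[0,2\pi)$ and $j=0,\dots,l-1$, define nodes and weights

$$\omega_j\doteq\frac{\theta+2\pi j}l,\qquad t_j\doteq e^{\mathrm i\omega_j},\qquad L_j\doteq\frac1l\sum_{m=0}^{l-1}t_j^{-m}=\frac{1-\xi^{-1}}{l\,(1-t_j^{-1})},$$

where the last expression applies if $t_j\ne1$. Discrete Fourier orthogonality gives

$$\textstyle\sum_jL_jt_j^m=\xi^{\lfloor m/l\rfloor}\quad(m\ge0),\qquad\sum_j|L_j|^2=1.\tag{9}$$

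Thus, for any function $F$, the sum $\sum_jL_jF(t_j)$ is the value at $t=1$ of the polynomial of degree below $l$ that interpolates $F$ at the nodes.

**Lemma 4 (Truncation as interpolation).** If the input of (4) is held constant over blocks of length $l$ and the output is sampled at the end of each block, then the resulting transfer function is

$$R(\xi)\doteq\sum_{m\ge0}G_m\xi^{\lfloor m/l\rfloor}.$$

For $|\xi|=1$, it satisfies

$$R(\xi)=\sum_jL_jG(t_j)=\tfrac12I+\tfrac12\sum_jL_jW(t_j).\tag{10}$$

Algorithm 1 is locally convergent if $\kappa\Gamma<1$, where $\Gamma\doteq\max_{|\xi|=1}\|R(\xi)\|$. $\square$

*Proof.* Let $v^m=a^k$ for $kl<m\le(k+1)l$, with $a^k=0$ for $k<0$. For $w^0=0$ we obtain $y^{(k+1)l}=\sum_mG_ma^{k-\lfloor m/l\rfloor}$. This identifies $R$, and (9) gives (10).

By Lemma 2, a nonzero initial state changes the output by at most $\sqrt\rho\|w^0\|$ in $\ell^2$. In closed loop, $a^k=\Delta y^{kl}$ for $k\ge1$ and $\|a^0\|\le C\|w^0\|$. Parseval's identity and causality give, for every $K$,

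$$\Big(\sum_{k=1}^K\|y^{kl}\|^2\Big)^{1/2}\le\kappa\Gamma\Big(\sum_{k=1}^K\|y^{kl}\|^2\Big)^{1/2}+C\|w^0\|.$$

Hence $\sum_m\|v^m\|^2\le C\|w^0\|^2$. Lemma 2 yields (6), and Lemma 1 applies. $\blacksquare$

Bounding each term of (10) separately overestimates the worst case by a factor of two and misses the dependence on $n$. The next lemma shows that only nodes close to $t=1$ matter.

**Lemma 5 (Distant nodes).** Let $W$ be a scalar rational function whose numerator and denominator have degree at most $N$, and let $W$ satisfy (8). For every integer $1\le J\le l/3$,

$$\Big|\sum_{j=J}^{l-1-J}L_jW(t_j)\Big|\le C\Big(1+\min\Big\{\frac NJ,\frac l{J^2}\Big\}\Big).\qquad\square$$

*Proof.* We replace the sum by an integral in (a) and bound the integral in (b).

(a) Write $t=e^{\mathrm i\omega}$ and $F(\omega)\doteq W(t)/(1-t^{-1})$. The sum equals $(1-\xi^{-1})\,l^{-1}\sum_jF(\omega_j)$. Its nodes are the midpoints of intervals of length $2\pi/l$ that tile an interval $\mathcal I=[\alpha,2\pi-\beta]$, where $\alpha,\beta\in[\pi J/l,3\pi J/l]$. Therefore

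$$\Big|\frac1l\sum_jF(\omega_j)-\frac1{2\pi}\int_{\mathcal I}F\,d\omega\Big|\le\frac1l\int_{\mathcal I}|F'|\,d\omega\le\frac1l\int_{\mathcal I}\Big(\frac{|W'(t)|}{|1-t|}+\frac1{|1-t|^2}\Big)d\omega.$$

On $\mathcal I$ we have $|1-t|\ge\frac2\pi\min\{\omega,2\pi-\omega\}\ge2J/l$. The second term thus contributes at most $C/J$.

We bound the first term in two ways. Cauchy's estimate and (8) give $|W'(t)|\le1/(1-\operatorname{Re}t)=2/|1-t|^2$, so it contributes at most $Cl/J^2$. Spijker's lemma [13] states that a rational function of degree at most $N$ without poles on the unit circle satisfies

$$\int_0^{2\pi}|W'(e^{\mathrm i\omega})|\,d\omega\le2\pi N\max_{|t|=1}|W(t)|.$$

The first term therefore also contributes at most $\pi N/J$.

(b) Replacing $\beta$ by $\alpha$ changes the integral of $F$ by $O(1)$. The resulting integral is $-\mathrm i\int W(t)(t-1)^{-1}dt$ along the arc from $e^{\mathrm i\alpha}$ through $-1$ to $e^{-\mathrm i\alpha}$. By Cauchy's theorem, we may integrate instead along the arc of $|t-1|=|e^{\mathrm i\alpha}-1|$ inside the unit disc. By (8), this integral has modulus at most $\pi$. $\blacksquare$

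**Lemma 6 (Bounds on the gain).** The following holds:

i) $\Gamma\le1$ if $l\le2$;

ii) $\Gamma\le\frac54+\frac1\pi\ln l$;

iii) $\Gamma\le\frac1\pi\ln\min\{n,\sqrt l\}+C$. $\square$

*Proof.* i) For $l=1$ we have $R=G$, and (8) applies. For $l=2$ the nodes are $\pm t$, and (10) reads

$$R(t^2)=\frac{V(t)-V(-t)}{2t},\qquad V(t)\doteq(1+t)G(t)-I=(tI-Y)(I+Y)^{-1}.$$

Let $|t|=1$ and $t\ne1$. For every complex vector $y$,

$$\|(I+Y)y\|^2-\|(tI-Y)y\|^2=2\operatorname{Re}\big[(1+\bar t)\,y^*Yy\big].$$

The number $(1+\bar t)\sigma=\bar t-t$ is imaginary, and $(1+\bar t)/\sigma=(1-\bar t^2)/|\sigma|^2$ has nonnegative real part. The right-hand side is thus nonnegative. Hence $\|V\|\le1$ on the unit circle, and $\Gamma\le1$.

ii) Let $l\ge3$. By (9), $|L_0|+|L_{l-1}|\le\sqrt2$. The other weights satisfy $|L_j|\le1/(l\sin(\omega_j/2))$. Since $1/\sin(\omega/2)$ is convex, their moduli sum to at most

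$$\frac1{2\pi}\int_{(\theta+\pi)/l}^{2\pi-(3\pi-\theta)/l}\frac{d\omega}{\sin(\omega/2)}=\frac1\pi\ln\Big(\cot\frac{\theta+\pi}{4l}\cot\frac{3\pi-\theta}{4l}\Big)\le\frac1\pi\ln\frac{16l^2}{3\pi^2}\le\frac2\pi\ln l.$$

The claim follows from (8) and (10).

iii) By ii), we may assume $l\ge9$. Let $J\doteq\lfloor\min\{n,\sqrt l\}\rfloor$. The moduli of the weights with $j<J$ or $j>l-1-J$ sum to at most

$$2+2\sum_{j=1}^{J-1}\frac1{l\sin(\pi j/l)}\le\frac2\pi\ln J+C.$$

Since $G=\sigma(\sigma^2P+\sigma I+Q)^{-1}$, the function $a^*Wb$ has degree at most $2n$ for all unit vectors $a,b$. Moreover, $\min\{2n/J,\,l/J^2\}\le4$. By Lemma 5, the remaining nodes contribute $O(1)$ to (10). $\blacksquare$

### C. Divergent instances

Let $A$ be a matrix with full row rank, $d$ a vector, $\varepsilon>0$, and $\chi\in(-1,1)$. Consider two subsystems with variables $x_i=(q_i,b_i)$:

$$
\begin{aligned}
\min\ &\sum_{i=1}^2\Big(\frac{1-\chi}2(d^\top q_i)^2+\frac\varepsilon2\|q_i\|^2\Big)\\
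\text{subject to}\quad&b_1=Aq_1,\quad b_2=Aq_2,\quad b_1+b_2=0.
\end{aligned}\tag{11}
$$

The last equation is the coupling constraint. It becomes a consensus constraint after changing the sign of $b_2$. Let $B$ be the Hessian of the objective for $\chi=0$.

QP (11) is strongly convex on $\mathcal T$, and its solution, the origin, satisfies Assumption 1. The error involves only the uncoupled variables $q_i$, so

$$\kappa=|\chi|\,d^\top(dd^\top+\varepsilon I)^{-1}d\le|\chi|.$$

We have $B\succeq H^\star$ for $\chi>0$ and $B\preceq H^\star$ for $\chi<0$. Using the nodes and weights for $\xi=-1$, define

$$\zeta(\sigma)\doteq\frac1\rho\,d^\top\Big(\sigma I+\frac{A^\top A}\sigma\Big)^{-1}d,\qquad r_l\doteq\sum_jL_j\frac{\zeta(1-t_j)}{1+\zeta(1-t_j)}.$$

The number $r_l$ is real by conjugate symmetry, and $\operatorname{Re}\zeta\ge0$ for $\operatorname{Re}\sigma>0$.

**Lemma 7 (Divergence test).** If $\chi r_l<-1$ and $\varepsilon$ is sufficiently small, then Algorithm 1 with $l_k\equiv l$ applied to (11) is a linear iteration with an eigenvalue below $-1$. $\square$

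*Proof.* The iteration is linear because (11) is an equality-constrained QP and $B$ is constant. The subspace on which both subsystems carry the same iterates is invariant. On it, the inner iterations for $kl<m\le(k+1)l$ read

$$(dd^\top+\varepsilon I)q^m+\rho(q^m-q^{m-1})+A^\top\lambda^m=d\,a^k,\qquad\lambda^m=\lambda^{m-1}+\rho Aq^m,$$

with $a^k=\chi d^\top q^{kl}$. The transfer function from the scalar input to $d^\top q$ is

$$d^\top\big(dd^\top+\varepsilon I+\rho\sigma I+\rho A^\top A/\sigma\big)^{-1}d.$$

By the Sherman–Morrison formula, it tends to $\zeta/(1+\zeta)$ at each node as $\varepsilon\to0$. Let $R_\varepsilon$ be its sampled version as in Lemma 4. Then $R_\varepsilon(-1)\to r_l$.

The outer iteration matrix has the form $\Phi=\Phi_0+\chi\phi\psi^\top$. Here $\Phi_0$ performs $l$ steps without input, $\phi$ is the state reached from zero after $l$ steps with unit input, and $\psi^\top(q,\lambda)=d^\top q$. By Lemma 2, $\Phi_0$ has spectral radius at most one. For $|\xi|<1$ we thus have $R_\varepsilon(\xi)=\psi^\top(I-\xi\Phi_0)^{-1}\phi$ and

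$$\det(I-\xi\Phi)=\det(I-\xi\Phi_0)\,\big(1-\chi\xi R_\varepsilon(\xi)\big).$$

The last factor is continuous on $[-1,0]$ and equals one at $\xi=0$. For small $\varepsilon$ it is negative at $\xi=-1$. It therefore vanishes at some $\xi_0\in(-1,0)$, and $1/\xi_0$ is an eigenvalue of $\Phi$. $\blacksquare$

To evaluate $r_l$, we use the identity

$$\sum_jL_j\frac{1-t_j}{1-t_j-\sigma_0}=\frac2{1+(1-\sigma_0)^l}\qquad\text{for }|1-\sigma_0|>1.\tag{12}$$

Indeed, with $\hat t=1-\sigma_0$, the function $1/(\hat t-t)$ is interpolated at the roots of $t^l+1$ by the polynomial $(\hat t^{\,l}-t^l)/((\hat t^{\,l}+1)(\hat t-t))$. Evaluating at $t=1$ gives (12).

**Lemma 8 (Large interpolation errors).**

i) For every $l\ge3$, there is an instance of (11) with six variables and $r_l>1$.

ii) For all integers $1\le J\le\sqrt l/8$ and $s\in\{-1,1\}$, there is an instance with $8J$ variables and $r_l=\frac s\pi\ln J+O(1)$. $\square$

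*Proof.* We take $\rho=1$.

i) Let $a\doteq\tan(5\pi/(4l))$, which is positive because $l\ge3$. Choose $A=[\,0\ \ \hat a\,]$ and $d=\sqrt\beta\,(a,\hat a)$. As $\hat a\to\infty$, the function $\zeta$ tends to $\beta(\sigma^2+a^2)/\sigma$ at each node. For this limit and $\beta\to\infty$,

$$\frac\zeta{1+\zeta}=1-\frac1{2\mathrm ia\beta}\Big(\frac\sigma{\sigma-\mathrm ia}-\frac\sigma{\sigma+\mathrm ia}\Big)+O(\beta^{-2}).$$

By (12), the limit of $r_l$ is

$$1-\frac2{a\beta}\operatorname{Im}\frac1{1+(1-\mathrm ia)^l}+O(\beta^{-2}).$$

The argument of $(1-\mathrm ia)^l$ is $-5\pi/4$, so the displayed imaginary part is negative. Choosing first $\beta$ and then $\hat a$ large gives $r_l>1$.

ii) Let $A$ be the $2J\times2J$ diagonal matrix with entries $a_m\doteq\frac{2\pi}l(m+\frac s4)$, and let all entries of $d$ equal $2/\sqrt l$. Then

$$\zeta(\sigma)=\frac4l\sum_{m=1}^{2J}\frac\sigma{\sigma^2+a_m^2}.$$

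We show in (a) that $\zeta$ is close to $\mathrm is$ at the first $J$ nodes, and we sum their contributions in (b).

(a) Fix $0\le j<J$ and write $1-t_j=-2\pi\mathrm i\tau/l$. Since $\omega_j=\frac{2\pi}l(j+\frac12)$ and $|1-t_j+\mathrm i\omega_j|\le\omega_j^2/2$,

$$|\tau-j-\tfrac12|\le\pi(j+\tfrac12)^2/l<\tfrac18.$$

With $\hat\tau\doteq\tau-s/4$, partial fractions give

$$\zeta(1-t_j)=\frac{\mathrm i}\pi\sum_{m=1}^{2J}\Big(\frac1{\hat\tau-m}+\frac1{\hat\tau+m+s/2}\Big).$$

We compare this sum with

$$\pi\cot(\pi\hat\tau)=\frac1{\hat\tau}+\sum_{m\ge1}\Big(\frac1{\hat\tau-m}+\frac1{\hat\tau+m}\Big).$$

Note that $\operatorname{Re}\hat\tau\ge j+\frac18$ and $|\hat\tau|\le j+1\le J$. The term $1/\hat\tau$ and the shifts by $s/2$ account for $O(1/(j+1))$. The terms with $m>2J$ account for $O((j+1)/J)$.

Furthermore, $\cot(\pi\,\cdot)$ equals $s$ at $j+\frac12-\frac s4$. It is Lipschitz, uniformly in $j$, on the disc of radius $1/8$ around this point. Hence

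$$\zeta(1-t_j)=\mathrm is+O(\eta_j),\qquad\eta_j\doteq\frac1{j+1}+\frac{j+1}J+\frac{(j+1)^2}l.$$

(b) Let $W(t)\doteq(\zeta(1-t)-1)/(\zeta(1-t)+1)$, so that $r_l=\frac12+\frac12\sum_jL_jW(t_j)$. The map $\zeta\mapsto(\zeta-1)/(\zeta+1)$ is Lipschitz on $\operatorname{Re}\zeta\ge0$ and fixes $\pm\mathrm i$. For $j<J$ we thus have

$$W(t_j)=\mathrm is+O(\eta_j),\qquad L_j=\frac{1-\mathrm i\cot(\omega_j/2)}l=\frac{-\mathrm i}{\pi(j+\frac12)}+O(1/l).$$

Since $\sum_{j<J}\eta_j/(j+1)=O(1)$, it follows that

$$\sum_{j<J}L_jW(t_j)=\frac s\pi\ln J+O(1).$$

The last $J$ nodes contribute the complex conjugate. Finally, $W$ satisfies (8) and has degree at most $4J$. By Lemma 5, all other nodes contribute $O(1)$. $\blacksquare$

### D. Local convergence and the sharp margin

The preceding lemmas combine into our two main results.

**Theorem 1 (Local convergence under any stopping rule).** Let Assumption 1 hold, let $\rho>0$, and suppose that

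$$12\,\kappa\,(1+\ln l)<1.$$

Then Algorithm 1 is locally convergent, uniformly over all schedules with $1\le l_k\le l$. $\square$

*Proof.* Part (a) shows that the inner model does not expand the norm (7), and part (b) closes the loop.

(a) Let $\hat y$ be the output of (4) for an input $v$ and $w^0=0$. Extend both by zero to $m\le0$. The zero trajectory and all delayed copies of this trajectory also solve (4) with zero initial state. By Lemma 2, $\sum_{m\le T}\|\hat y^m\|^2\le\sum_{m\le T}\|v^m\|^2$ and

$$\sum_{m\le T}\|\hat y^m-\hat y^{m-j}\|^2\le\sum_{m\le T}\|v^m-v^{m-j}\|^2\qquad\text{for all }j\ge1.$$

Summing these inequalities with weights $1/l$ and $1/j^2$ gives $\|\hat y\|_T\le\|v\|_T$.

(b) Let $(v,y)$ solve (4)–(5), and let $\hat y$ be the zero-state output for the same input. By Lemma 2, the $\ell^2$ norm of $y-\hat y$ is at most $\sqrt\rho\|w^0\|$. By (5), $v$ equals $\Delta\Pi y$ except in the first block, where $\|v^m\|\le C\|w^0\|$. The norm (7) is at most three times the $\ell^2$ norm. Hence (a) and Lemma 3 give

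$$\|y\|_T\le\|v\|_T+C\|w^0\|\le12\kappa(1+\ln l)\|y\|_T+C\|w^0\|,$$

where $C$ is independent of $T$ and of the schedule. Rearranging and letting $T\to\infty$ yields (6), and Lemma 1 applies. $\blacksquare$

**Theorem 2 (Hessian error margin of d-SQP).** For all $l\ge1$ and $n\ge2$, the following holds:

i) $\kappa^\star(1,n)=\kappa^\star(2,n)=1$.

ii) $\kappa^\star(l,n)<1$ if $l\ge3$ and $n\ge6$.

iii) $1\le1/\kappa^\star(l,n)\le\frac54+\frac1\pi\ln l$.

iv) With an absolute constant $C$,

$$\Big|\frac1{\kappa^\star(l,n)}-\frac1\pi\ln\min\{n,\sqrt l\}\Big|\le C.$$

Statement iv) remains true if the margin is taken only over convex equality-constrained QPs with two subsystems and $B^\star\succeq H^\star$. The same holds with $B^\star\preceq H^\star$. $\square$

*Proof.* We bound the margin from below in (a) and from above in (b).

(a) By Lemma 4, each bound on $\Gamma$ in Lemma 6 is an upper bound on $1/\kappa^\star(l,n)$.

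(b) Consider two scalar subsystems with $f=0$, coupling $x_1=x_2$, and $B=I$. Then $\kappa=\|M\|=1$, and every feasible point with $\gamma=0$ is a fixed point. Hence $\kappa^\star\le1$, which completes i) and iii).

Next, suppose that an instance of (11) with at most $n$ variables has $|r_l|>1$. Choose $\chi$ with sign opposite to $r_l$ and $1/|r_l|<|\chi|<1$. By Lemma 7, Algorithm 1 is not locally convergent for small $\varepsilon$, while $\kappa\le|\chi|$. Therefore

$$1/\kappa^\star(l,n)\ge|r_l|.$$

Lemma 8 i) now gives ii).

For iv), it suffices to consider $\min\{n,\sqrt l\}$ above an absolute constant. Lemma 8 ii) with $J=\lfloor\min\{n,\sqrt l\}/8\rfloor$ then gives

$$s\,r_l\ge\tfrac1\pi\ln\min\{n,\sqrt l\}-C>1.$$

The choice $s=-1$ leads to $B^\star\succeq H^\star$, and $s=1$ leads to $B^\star\preceq H^\star$. $\blacksquare$

### E. Discussion

Theorem 1 is uniform over schedules, so $l_k$ may depend on the iterates. In particular, it covers the stopping criterion of [1] with any forcing terms, provided that the inner loop is capped at $l$ iterations. By Theorem 2 iv), its order $1/\ln l$ cannot be improved.

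**Remark 1 (Size of the margin).** By Theorem 2 iii), an error $\kappa\le1/3$ is safe under strict complementarity for every constant $l\le200$, regardless of $n$ and $\rho$. By iv), divergence at a small error $\kappa$ requires on the order of $e^{2\pi/\kappa}$ inner iterations and $e^{\pi/\kappa}$ variables, and these orders suffice. $\square$

**Remark 2 (Failure at intermediate accuracy).** Fix $\rho$ and a problem with $\kappa<1$ and strict complementarity. We have

$$\|R(\xi)-G(1)\|\le2\sum_{m\ge l}\|G_m\|\to0\qquad\text{as }l\to\infty,$$

and $\|G(1)\|\le1$. By Lemma 4, d-SQP converges locally for all sufficiently large $l$, in line with [2]. It also converges for $l\le2$. Divergence can thus occur only for finitely many intermediate values of $l$. $\square$

**Remark 3 (Scope).** The margin is a worst case over Hessian approximations. The instances (11) misweight a single cost term, and we do not claim that they arise from the particular regularization rule in [1]. They do not contradict the theorems of [1] and [2], which concern $\kappa=0$. $\square$

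## IV. Numerical example

Divergence already occurs at moderate iteration counts. Consider (11) with six variables and

$$d=(1,1),\qquad A=[\,0\ \ 0.3\,],\qquad\rho=3,\qquad\chi=-0.9,$$

so that $\kappa\le0.9$. Here

$$\frac1{1+\zeta(\sigma)}=\frac{\sigma(\sigma^2+0.09)}{(\sigma+0.6)(\sigma^2+\sigma/15+0.05)}=\sum_{j=1}^3\frac{\alpha_j\sigma}{\sigma-\sigma_j},$$

with

$$\sigma_1=-\frac35,\quad\sigma_{2,3}=\frac{-1\pm\mathrm i\sqrt{44}}{30},\quad\alpha_1=\frac{45}{37},\quad\alpha_{2,3}=-\frac4{37}\mp\frac{31\,\mathrm i}{37\sqrt{44}}.$$

By (12), $r_l=1-\sum_j2\alpha_j/(1+(1-\sigma_j)^l)$. Evaluating this expression gives:

| $l$ | 1 | 2 | 10 | 20 | 25 | 30 | 40 |
|---|---|---|---|---|---|---|---|
| $r_l$ | 0.25 | 0.47 | 0.66 | **1.16** | **1.15** | 1.07 | 0.92 |

Lemma 7 applies when $r_l>10/9$. For small $\varepsilon$, d-SQP therefore diverges with 20 or 25 inner iterations. On the same problem, it converges with one or two inner iterations by Theorem 2, and with sufficiently many by Remark 2.

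## V. Conclusion and outlook

We have quantified how truncating ADMM affects the Hessian accuracy that decentralized SQP needs. One or two inner iterations retain the margin of exact SQP. Beyond that, the reciprocal margin grows like $\frac1\pi\ln\min\{n,\sqrt l\}$. A margin of order $1/\ln l$ survives active-set changes and arbitrary capped stopping rules.

For varying schedules, and without strict complementarity, we have determined the order in $l$ but not the leading constant or the dependence on $n$. It also remains open whether specific regularization rules admit a larger margin.

## Appendix

**Example 1 (The averaging matrix in Definition 1).** Consider two subsystems with $x_1,x_2\in\mathbb R^2$, coupling $x_1=x_2$, and no other constraints. For $\delta\in(0,1)$ and $\beta>0$, let

$$B_1=\begin{bmatrix}1&0\\0&\beta^2\end{bmatrix},\qquad B_2=\begin{bmatrix}\beta^2&0\\0&1\end{bmatrix},\qquad D_1=D_2=\delta\beta\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

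and $f_i(x_i)=\frac12x_i^\top(B_i-D_i)x_i$. Without the factor $M$, the Hessian error would be $\|Z^\top DZ\|=\delta$ for every $\beta$.

Fix $l$ and let $\rho\to0$. The outer iteration matrix in $(z,\gamma)$ tends to a block triangular matrix whose block for the common value of $z_1=z_2$ is

$$\tfrac12\big(B_1^{-1}D_1+B_2^{-1}D_2\big)=\frac\delta2\Big(\beta+\frac1\beta\Big)\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

For $\beta>2/\delta$ and small $\rho$, the iteration therefore has an eigenvalue outside the unit disc. Since $\delta$ and $l$ were arbitrary, no positive bound on $\|Z^\top DZ\|$ alone guarantees convergence. $\square$
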